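# A Short Proof of Bounded Support for the Value Function in Lower Bounds for Analog to Digital Converters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Osqui, Megretski, and Roozbehani bound the performance of Analog to Digital Converters (ADCs) from below by means of a dynamic game. Their main theorem concerns a controllable shaping filter with exactly one pole on the unit circle. If the value function is finite, and the stage payoff on an invariant cylinder is uniformly negative outside a bounded set, then the value function has bounded support in that cylinder. We prove this theorem by following a single trajectory, along which the input rounds one coordinate of the state. The original proof first shows that the value function is bounded on bounded sets. Ours omits that step, and on a strongly invariant cylinder it needs no regularity of the payoff.

## I. INTRODUCTION AND MOTIVATION

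An ADC replaces a real-valued signal by a signal from a finite alphabet. Osqui, Megretski, and Roozbehani [1], [2] measure its quality by the worst-case average intensity of the filtered conversion error. In [2] they design converters and certify upper bounds on this quantity. In [1] they certify lower bounds, valid for all converters, by letting the input play against the output in a dynamic game. Exact optimality results for generalized Delta-Sigma Modulators appear in [3], [4].

When the shaping filter has a pole on the unit circle, the game is played on an unbounded cylinder. The main theorem of [1], its Theorem 2, gives conditions under which the value function vanishes on all but a bounded part of that cylinder. This is what makes a numerical solution possible.

The only earlier proof that we know is the one in the arXiv version of [1], which has three stages:

1. A grid construction steers any bounded set into a finite set [1, Lemma 1].
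2. A decomposition of the game shows that the value function is bounded on bounded sets [1, Lemma 2].
3. Optimal moves and stopping decisions are constructed for a nearly optimal horizon, and the game is decomposed again at an entrance time.

In this paper we replace these stages by one argument. A fixed rounding feedback is applied from the start, and after a few steps it holds the state in a discrete set. A trajectory that starts far away can therefore enter the region of interest at only finitely many points. A finite function is automatically bounded on those points, so local boundedness of the value function is never needed. Under our hypotheses it can even fail (Remark 3).

Several ingredients have precedents. Using controllability to reach a finite set, and weighing a fixed loss per step against a bounded later gain, are ideas from [1]. An input that rounds the next filter output is used for another purpose in [3, proof of Theorem 1]. Rounding in controller canonical form is familiar from quantized deadbeat control; see, e.g., [5]. Our contribution is to round continually, before the entrance time, which removes the second stage and reduces the third to a one-step inequality.

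Section II defines the game and Section III introduces the feedback. Section IV states the results, Section V illustrates them, and Section VI concludes. The proofs are in the Appendix.

### Notation and Terminology

- The $i$-th coordinate of $x\in\mathbb R^m$ is $x^{(i)}$, and $\|x\|=\max_i|x^{(i)}|$. Subscripts on states and inputs denote time.
- A function is *BIBO* if it is bounded on each bounded set.
- For $U\subset\mathbb R$, we write $\mathbb Z-U=\{j-u: j\in\mathbb Z,\ u\in U\}$.
- The supremum of a non-negative function over the empty set is $0$.

## II. PROBLEM FORMULATION

### A. The Dynamic Game

We use the model of [1]. Let $U\subset\mathbb R$ be finite and nonempty, let $\Omega=[-1,1]$, and let $A\in\mathbb R^{m\times m}$, $B\in\mathbb R^m$. The ADC receives $r_n\in\Omega$ and returns $u_n\in U$. The state of the shaping filter obeys $x_{n+1}=f(x_n,r_n,u_n)$, where

$$
f(x,r,u)=Ax+B(r-u). \tag{1}
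$$

A stage payoff $\sigma:\mathbb R^m\to\mathbb R$ is given. To test whether $\gamma$ is a lower bound on the worst-case average of an error intensity $\phi(Cx_n)$, one takes $\sigma(x)=\gamma-\phi(Cx)$.

### B. The Value Function

The input minimizes the accumulated payoff. The ADC maximizes it, and may stop the game through variables $\theta_n\in\{0,1\}$. The finite-horizon values are $V_0=0$ and

$$
V_k(x_0)=\max_{\theta_0}\inf_{r_0}\max_{u_0,\theta_1}\cdots\inf_{r_{k-2}}\max_{u_{k-2},\theta_{k-1}}\ \sum_{n=0}^{k-1}\theta_0\cdots\theta_n\,\sigma(x_n).
$$

We write infima so that $\sigma$ may be arbitrary. They equal the minima in [1] whenever those exist. Separating the choices $\theta_0=0$ and $\theta_0=1$ gives

$$
V_{k+1}(x)=\max\Big\{0,\ \sigma(x)+\inf_{r\in\Omega}\max_{u\in U}V_k\big(f(x,r,u)\big)\Big\}. \tag{2}
$$

We abbreviate (2) as $V_{k+1}=TV_k$. The *value function* is $V=\sup_k V_k\ge0$. In [1, eq. (21)], finiteness of $V$ is part of its definition.

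## III. OUR APPROACH

### A. Controller Canonical Form

If $(A,B)$ is controllable, an invertible linear change of coordinates brings (1) to the standard form [6]

$$
f(x,r,u)=\big(x^{(2)},\dots,x^{(m)},\ a^Tx+r-u\big) \tag{3}
$$

for some $a\in\mathbb R^m$. To see this, choose a row vector $c$ with $cA^jB=0$ for $0\le j<m-1$ and $cA^{m-1}B=1$. Take $cx,cAx,\dots,cA^{m-1}x$ as the new coordinates. They are independent because the matrix $(cA^{i+j}B)_{i,j=0}^{m-1}$ has ones on its antidiagonal and zeros above it.

### B. The Rounding Feedback

In the coordinates (3), define

$$
\rho(x)=\lfloor a^Tx\rfloor-a^Tx\in\Omega,\qquad P=(\mathbb Z-U)^m .
$$

A step with $r=\rho(x)$ discards the first coordinate and appends $\lfloor a^Tx\rfloor-u\in\mathbb Z-U$. Moreover, $P$ is a finite union of translates of $\mathbb Z^m$. This proves the following.

**Observation 1.** *After $m$ or more consecutive steps with $r=\rho(x)$, the state lies in $P$, whatever the ADC does. Every bounded set contains only finitely many points of $P$.*

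## IV. THEORETICAL STATEMENTS

We number the theorems as in [1]. The first is the standard link between the game and the Bellman inequality. It is included for completeness, and the proof of the main theorem does not use it.

**Theorem 1.** *Let $X$ be a metric space, $\Omega\subset\mathbb R$ a nonempty compact set, and $U\subset\mathbb R$ a nonempty finite set. Let $f:X\times\Omega\times U\to X$ and $\sigma:X\to\mathbb R$ be continuous, and define $V_k$, $T$, $V$ as in Section II. These conditions are equivalent:*

- *(i) $V$ is finite on $X$.*
- *(ii) The iterates $T^k0$ have a finite pointwise limit.*
- *(iii) Some $W:X\to[0,\infty)$ satisfies $W=TW$.*
- *(iv) Some $W:X\to[0,\infty)$ satisfies $W(x)\ge\sigma(x)+\inf_r\max_uW(f(x,r,u))$ for all $x$.*

*When they hold, $V_k=T^k0$ increases to $V$, we have $V=TV$ with the infimum attained, and $V\le W$ for every $W$ in (iii) or (iv). If each $r_n$ attains the infimum in $(TV)(x_n)$, then $\sum_{n<k}\sigma(x_n)\le V(x_0)$ for all $k$ and all choices of the $u_n$.*

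*Proof:* Given in Appendix A.

**Remark 1.** The last assertion corresponds to [1, eq. (30)]. There, the restriction to minimizing inputs appears only in the proof, but it is necessary. For $X=\mathbb R$, $\Omega=[-1,1]$, $f(x,r,u)=r$ and $\sigma(x)=x$, we have $V(x)=\max\{0,x\}$, while the sums diverge for $r_n\equiv1$.

We now return to system (1).

**Definition 1.** A *cylinder with axis* $e\in\mathbb R^m\setminus\{0\}$ is a set

$$
\mathcal C=\{te+y:\ t\in\mathbb R,\ y^TQy\le\beta\},\qquad Q=Q^T>0,\quad\beta>0.
$$

It is *(strongly) invariant* if $f(x,r,u)\in\mathcal C$ for all $x\in\mathcal C$, $r\in\Omega$ and $u\in U$.

**Theorem 2.** *Let $(A,B)$ be controllable, and let $Ae=\lambda e$ with $e\ne0$ and $\lambda\in\{1,-1\}$. Let $\mathcal C$ be a strongly invariant cylinder with axis $e$, and let $\sigma$ be any function for which $V$ is finite on $\mathcal C$. Suppose that, for some $\epsilon_0>0$,*

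$$
S_0=\{x\in\mathcal C:\ \sigma(x)>-\epsilon_0\}
$$

*is bounded. Then $M=\{x\in\mathcal C:\ V(x)\neq0\}$ is bounded.*

*Proof:* Given in Appendix B.

**Remark 2.** If a real matrix has exactly one eigenvalue on the unit circle, that eigenvalue is $\pm1$. Hence Theorem 2 contains [1, Theorem 2], and it drops the assumption made there that $\sigma$ is BIBO.

**Remark 3.** The proof in [1] depends on $\sup_{S_0}V$ being finite, which need not hold in Theorem 2. Take $m=1$, $A=B=1$, $\mathcal C=\mathbb R$ and $U=\{-2,2\}$. Let $\sigma(1/j)=j$ for integers $j\ge2$, and let $\sigma=-1$ elsewhere. Rounding sends every state into $\mathbb Z$, so (2) gives $V=\max\{0,\sigma\}$ by induction. The hypotheses hold with $\epsilon_0=1$, yet $V$ is unbounded on $S_0$.

Strong invariance is the notion used in the proof and the example of [1]. That paper also defines a weaker one: $\mathcal C$ is *control invariant* if each $x\in\mathcal C$ admits an input $r$ with $f(x,r,u)\in\mathcal C$ for all $u\in U$. The next statement covers that reading of [1, Theorem 2] as well.

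**Proposition 1.** *Theorem 2 remains true when $\mathcal C$ is only control invariant, provided that $\sigma$ is BIBO and $V$ is finite on $\mathbb R^m$.*

*Proof:* Given in Appendix C.

## V. NUMERICAL EXAMPLE

The example in [1] has the filter $(z+1)/(z(z-1))$, the alphabet $U=\{-1.5,0,1.5\}$, and the absolute value as intensity. In the coordinates (3),

$$
f(x,r,u)=\big(x^{(2)},\ x^{(2)}+r-u\big),\qquad \sigma(x)=\gamma-|x^{(1)}+x^{(2)}|.
$$

The strip $|x^{(1)}-x^{(2)}|\le2.5$ is a strongly invariant cylinder with axis $(1,1)$.

Let $0\le\gamma<1$ be such that $V$ is finite on the strip. A numerical certificate for $\gamma=0.925$ is reported in [1]. With $\epsilon_0=1-\gamma$, the set

$$
P\cap S_0=\{(i/2,\,j/2):\ i,j\in\mathbb Z,\ |i+j|\le1,\ |i-j|\le5\}
$$

has 17 points. Let $K$ be the largest value of $V$ among them. Estimate (6) of the Appendix shows that $V(x)=0$ at every point of the strip with

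$$
\|x\|>1.75+2.5\max\{2,\ K/(1-\gamma)\}.
$$

We do not evaluate $K$ here.

## VI. CONCLUSION

On a strongly invariant cylinder, the bounded support theorem of [1] follows from one rounding feedback and the recursion (2). The argument needs no regularity of the payoff and no local bound on the value function. It bounds the support in terms of finitely many values of that function.

## VII. APPENDIX

### A. Proof of Theorem 1

We follow the usual monotonicity and compactness argument of dynamic programming; cf. [7].

The map $T$ preserves order and $V_1\ge V_0$. Hence $V_k=T^k0$ increases to $V$, and (i) is equivalent to (ii). Clearly (iii) implies (iv). Under (iv) we have $W\ge TW$ and $W\ge V_0$, so $W\ge V_k$ for all $k$ by induction. This gives $W\ge V$, and thus (i).

Assume (i). From $V_{k+1}=TV_k\le TV$ we get $V\le TV$. Each $V_k$ is continuous, since minimization over a compact set preserves continuity. For fixed $x$, the sets

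$$
\Big\{r\in\Omega:\ \sigma(x)+\max_uV_k(f(x,r,u))\le V(x)\Big\}
$$

are therefore compact. They decrease with $k$, and they are nonempty because $V_{k+1}(x)\le V(x)$. A point $r$ common to all of them satisfies $\sigma(x)+\max_uV(f(x,r,u))\le V(x)$. As $V\ge0$, we obtain $TV\le V$, which proves (iii) with $W=V$.

The infimum in $TV$ is attained because $V$, a supremum of continuous functions, is lower semicontinuous. For minimizing inputs, $\sigma(x_n)\le V(x_n)-V(x_{n+1})$, and summation gives the last assertion. ∎

### B. Proof of Theorem 2

Invertible linear maps preserve cylinders and bounded sets, so we may use the coordinates (3). Put

$$
R=\sup_{x\in S_0}\|x\|,\qquad K=\sup_{x\in P\cap S_0}V(x),\qquad d=\sup_{x\in\mathcal C,\,r\in\Omega,\,u\in U}\|f(x,r,u)-\lambda x\|.
$$

Here $R<\infty$ by assumption, $K<\infty$ because $P\cap S_0$ is a finite set, and $d<\infty$ because $A-\lambda I$ annihilates the axis of $\mathcal C$. Since $|\lambda|=1$,

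$$
\|x\|\le\|f(x,r,u)\|+d\qquad\text{for all }x\in\mathcal C,\ r\in\Omega,\ u\in U. \tag{4}
$$

Let $x_0\in M$, and choose $k$ with $V_k(x_0)>0$. We extend a trajectory from $x_0$ until it meets $S_0$.

Suppose that $x_n\in\mathcal C\setminus S_0$ and $V_{k-n}(x_n)>0$. Then $n<k$, because $V_0=0$. Set $x_{n+1}=f(x_n,\rho(x_n),u_n)\in\mathcal C$, with $u_n\in U$ chosen to maximize $V_{k-n-1}(x_{n+1})$. As $V_{k-n}(x_n)$ is positive, (2) gives

$$
V_{k-n-1}(x_{n+1})\ \ge\ V_{k-n}(x_n)-\sigma(x_n)\ \ge\ V_{k-n}(x_n)+\epsilon_0. \tag{5}
$$

Positivity thus persists. The trajectory must therefore meet $S_0$ at some time $J$ with $0\le J<k$, and (5) yields

$$
V(x_J)\ge V_{k-J}(x_J)>J\epsilon_0 .
$$

If $J\ge m$, then $x_J\in P\cap S_0$ by Observation 1, so $J\epsilon_0<K$. In every case $J<\max\{m,K/\epsilon_0\}$. Applying (4) along the trajectory, we conclude that

$$
\|x_0\|\le\|x_J\|+Jd\le R+d\max\{m,\ K/\epsilon_0\}. \tag{6}
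$$

The right side does not depend on $x_0$, so $M$ is bounded. ∎

### C. Proof of Proposition 1

Construct the trajectory as in Appendix B, replacing $\rho(x_n)$ by an input that keeps the state in $\mathcal C$. Inequalities (4) and (5) are unaffected. We again obtain $x_J\in S_0$ with $V(x_J)>J\epsilon_0$ and $\|x_0\|\le R+Jd$.

In this case the rounding is done after time $J$, as in [1, Lemma 2]. By (2), every $y\in\mathbb R^m$ satisfies

$$
V(y)\le|\sigma(y)|+\max_uV\big(f(y,\rho(y),u)\big).
$$

Let $D$ be the bounded set of states reachable from $S_0$ in at most $m$ steps. Applying the last inequality $m$ times from $x_J$, and using Observation 1, gives

$$
J\epsilon_0<V(x_J)\le m\sup_D|\sigma|+\sup_{P\cap D}V<\infty .
$$

Thus $J$, and with it $\|x_0\|$, is bounded independently of $x_0\in M$. ∎
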